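# The Worst-Case Gap: A Logarithmic Threshold for Evaluating Integer Programming Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ajayi, Thomas, and Schaefer assess an integer programming model with nonnegative data by the supremum and the expectation of its linear programming relaxation gap over a box of $N$ integral right-hand sides. Their formulations have size at least $N$, which is exponential in the input length. We determine how well these metrics can be approximated in polynomial time. For a fixed number of rows, we approximate the supremum of the absolute gap within a factor $O(\log N)$. For any number of rows, we find an integer solution whose loss is at most $\log_2 N$ times this supremum. Our main result is that both factors are essentially optimal, assuming that no polynomial-time algorithm approximates the length of a shortest lattice vector within a polynomial factor. Under this assumption, for every $\varepsilon\in(0,1)$, single-row models whose gap is below $1+\varepsilon$ throughout the box cannot be efficiently distinguished from those whose average gap exceeds $(\log N)^{1-\varepsilon}$. Models of the first kind also cannot be efficiently solved within additive error $(\log N)^{1-\varepsilon}$, although a gap that is everywhere below $1$ permits exact solution. Under the same assumption, the expected gap cannot be efficiently approximated within any polynomial factor.

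**Keywords:** Gap function, linear programming relaxation, integer rounding property, hardness of approximation, shortest vector problem

## 1 Introduction

An integer programming model is often used with many right-hand sides, and a relaxation that is tight for one of them may be weak for another. Ajayi et al. (2022) therefore propose to judge a model by its gap function, the difference between the linear and integer programming value functions. For nonnegative data, they compute the supremum and the expectation of this function over a box by means of superadditive duality. Their formulations have a variable for each of the $N$ integral points of the box. This raises two questions. How accurately can the metrics be computed in polynomial time? And if a model scores well on them, can good solutions be found in polynomial time?

Previous work on the first question mostly concerns exact computation. Hoşten and Sturmfels (2007) and Eisenbrand and Shmonin (2008) compute the largest gap over all right-hand sides in polynomial time when the number of variables is fixed. Bach et al. (2024) decide related forall-exist statements in pseudopolynomial time when the number of rows is fixed. Eisenbrand et al. (2013) prove that testing a constant bound on the gap is NP-hard, even for one equation, and Aliev (2015) proves NP-hardness for the gap of Gomory's group problem. Aliev et al. (2017) bound knapsack gaps in terms of the data. Cai et al. (1999) relate distances in circulant graphs to lattice problems, and Guruswami et al. (2005) study the approximability of covering radii of lattices and codes. None of these results identifies the factor within which the worst-case gap can be approximated.

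Work on the second question begins with the integer rounding property (Baum and Trotter 1981), which says that the gap is always below one. Chandrasekaran (1981) and Orlin (1982) show that this property leads to exact polynomial-time algorithms. Carr et al. (2020) turn a multiplicative gap bound that holds for all nonnegative objectives into an algorithm, with an exponential loss. Bansal (2010) turns a bound on hereditary discrepancy into an algorithm, with a logarithmic loss. Feige and Jozeph (2015) show, under a complexity assumption, that estimating an optimal value can be easier than finding a solution of comparable value.

In this paper, we answer both questions for the absolute gap function. The supremum can be approximated within $O(\log N)$ when the number of rows is fixed, and the relaxation can always be rounded with a loss of $\log_2 N$ times the supremum. Our main result is a lower bound that nearly matches both guarantees, already for one row. It also shows that the integer rounding property is a sharp threshold. If the bound on the gap function is relaxed from $1$ to $1+\varepsilon$, the attainable additive error jumps from zero to nearly $\log N$. Finally, the expectation is far harder to approximate than the supremum. All of these lower bounds are conditional on the worst-case hardness of the approximate shortest vector problem (assumption **A2** below), which is stronger than P $\ne$ NP.

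Section 2 gives definitions and assumptions, and Section 3 presents the algorithms. Section 4 constructs the hard models, and Section 5 derives the lower bounds. Table 1 summarizes the results.

| Task | Possible in polynomial time | Impossible under **A2**, even for one row |
|---|---|---|
| Approximate the supremum | Factor $O(\log N)$, fixed number of rows (Section 3.3) | Factor $S^{1-\varepsilon}$ (Section 5.1) |
| Find a solution | Loss $\log_2 N$ times the supremum (Section 3.2) | Loss $S^{1-\varepsilon}$, even if the gap is always below $1+\varepsilon$ (Section 5.1) |
| Approximate the expectation | — | Factor $S^{C}$, for any constant $C$ (Section 5.2) |

Table 1: Results for models with nonnegative data and $n$ variables, where $S=\max\{n,\log_2 N\}$.

All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Models and Metrics

A *model* is a triple $(A,b,c)$, encoded in binary. We work in the setting of Sections 3–6 of Ajayi et al. (2022).

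**A1.** *The data satisfy $A\in\mathbb Z_+^{m\times n}$, $b\in\mathbb Z_+^m\setminus\{0\}$, and $c\in\mathbb Z_+^n$, and no column $a^j$ of $A$ is zero.*

For $\beta\in\mathbb R^m_+$, let
$$z_{LP}(\beta)=\max\{c^Tx \mid Ax\le\beta,\ x\in\mathbb R^n_+\},\qquad z_{IP}(\beta)=\max\{c^Tx \mid Ax\le\beta,\ x\in\mathbb Z^n_+\}.$$
The *absolute gap function* is $\Gamma=z_{LP}-z_{IP}$. By duality, $z_{LP}(\beta)$ is the minimum of $\beta^Tv$ over the extreme points $v$ of $Q=\{v\in\mathbb R_+^m\mid A^Tv\ge c\}$. In particular, $z_{LP}$ is concave, continuous, and nondecreasing.

Let $\mathcal B(0,b)=\{\beta\in\mathbb R^m\mid 0\le\beta\le b\}$, let $\widehat{\mathcal B}(0,b)=\mathcal B(0,b)\cap\mathbb Z^m$, and let $N=|\widehat{\mathcal B}(0,b)|$. We study the metrics
$$\Delta_{SAD}=\max_{\beta\in\widehat{\mathcal B}(0,b)}\Gamma(\beta),\qquad \Delta_{SAH}=\sup_{\beta\in\mathcal B(0,b)}\Gamma(\beta),\qquad \mathbb E[\Gamma]=\frac1N\sum_{\beta\in\widehat{\mathcal B}(0,b)}\Gamma(\beta).$$

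Logarithms are to base 2, and $S=\max\{n,\log N\}$. An algorithm *approximates* a quantity $X$ *within a factor* $F$ if it returns $\sigma$ with $\sigma\le X\le F\sigma$. We write $\|x\|_{\mathbb Z}$ for the distance from $x\in\mathbb R$ to the nearest integer.

**Example.** Let $m=1$ and $b=2^k$. Take columns with weight $2^j$ and profit $2^j-1$ for $0\le j<k$, and one column with weight and profit $2^k$. Then $z_{LP}(\beta)=\beta$, and for integral $\beta<b$, the gap $\Gamma(\beta)$ is the number of ones in the binary expansion of $\beta$. Each scale contributes at most one unit of loss, but the losses add up to $\Delta_{SAD}=k$. $\square$

Section 3 shows that the loss at a single scale can be controlled efficiently. Sections 4 and 5 show that it is hard to tell whether the losses at different scales add up.

### 2.2 Lattices

For a lattice $\Lambda$, let $\lambda_1(\Lambda)$ be the Euclidean length of a shortest nonzero vector. In the problem *GapSVP with factor $F$*, one is given a basis of a full-rank lattice $\Lambda\subset\mathbb Q^t$ and must distinguish $\lambda_1(\Lambda)\le1$ from $\lambda_1(\Lambda)>F$.

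**A2.** *For every constant $C$, GapSVP with factor $t^C$ has no deterministic polynomial-time algorithm.*

This is a weak form of the standard worst-case assumption of lattice-based cryptography (Ajtai 1996, Micciancio and Regev 2007). We use it only in Section 5. We also use two classical facts.

**Proposition 1.** (Lenstra et al. 1982) *Given a basis of a rational lattice, one can compute in polynomial time a basis $w_1,\dots,w_t$ whose Gram–Schmidt vectors $w_j^*$ satisfy $\|w_i\|_2\le2^{(j-1)/2}\|w_j^*\|_2$ for all $i\le j$.*

**Proposition 2.** (Banaszczyk 1993) *Let $\Lambda$ be a lattice of rank $d$. Every point of its span is within Euclidean distance $d/(2\lambda_1(\Lambda))$ of the dual lattice $\Lambda^*=\{y\in\operatorname{span}\Lambda\mid w^Ty\in\mathbb Z\text{ for all }w\in\Lambda\}$.*

## 3 Upper Bounds for Absolute Gap Problems

### 3.1 The Loss of a Single Step

In this section, we append the slack columns $a^{n+i}=e_i$ with $c_{n+i}=0$ and write the constraints as $\bar Ax=\beta$. For $\beta\in\mathbb Z^m_+\setminus\{0\}$, the set $J(\beta)=\{j\mid a^j\le\beta\}$ is nonempty. For $j\in J(\beta)$, define
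$$p_j(\beta)=\sum_{i:\,\beta_i>0}\frac{a_{ij}}{\beta_i},\qquad k_j(\beta)=\max\{1,\lfloor1/p_j(\beta)\rfloor\}.$$
Then $k_j(\beta)a^j\le\beta$ and $k_j(\beta)p_j(\beta)>1/2$. For real $k\ge0$ with $ka^j\le\beta$, the *loss* from committing to $k$ copies of column $j$ is
$$\ell_j(\beta,k)=z_{LP}(\beta)-z_{LP}(\beta-ka^j)-kc_j\ \ge 0.$$

Ajayi et al. (2022, Proposition 5) show that one copy of a column has no loss if the column is used at least once by optimal solutions of both the integer program and its relaxation. Such a column need not exist. The next lemma supplies a substitute whose loss is proportional to the progress that it makes.

**Lemma 1.** *For every $\beta\in\mathbb Z^m_+\setminus\{0\}$, there is $j\in J(\beta)$ such that*
$$\ell_j(\beta,k)\le\min\{1,kp_j(\beta)\}\,\Gamma(\beta)\quad\text{for all }k\in\{1,\dots,k_j(\beta)\}.$$

We measure progress by $\Psi(\beta)=\sum_i\log(\beta_i+1)$, so that $\Psi(0)=0$ and $\Psi(b)=\log N$. Similar row-by-row accounting appears in the analysis of greedy covering heuristics (Dobson 1982).

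**Lemma 2.** *If $\beta\in\mathbb Z^m_+$, $k\ge1$ is an integer, and $ka^j\le\beta$, then $\Psi(\beta)-\Psi(\beta-ka^j)\ge kp_j(\beta)$.*

### 3.2 Rounding the Relaxation

**Theorem 1.** *There is a polynomial-time algorithm that, given a model satisfying **A1** and $\beta\in\widehat{\mathcal B}(0,b)$, finds $x\in\mathbb Z^n_+$ with $Ax\le\beta$ and*
$$c^Tx\ \ge\ z_{LP}(\beta)-\Delta_{SAD}\log N.$$
*If $\Delta_{SAD}<1$, then $x$ is optimal.*

The number of rows is part of the input, and the algorithm is not given $\Delta_{SAD}$. The last assertion is the form that the results of Chandrasekaran (1981) and Orlin (1982) take in our setting. We include it for comparison with Theorem 4.

### 3.3 Approximating the Supremum of the Absolute Gap Function

**Theorem 2.** *For each fixed $m$, there is a polynomial-time algorithm that, given a model with $m$ rows satisfying **A1**, approximates $\Delta_{SAD}$ within a factor $2\log N$ and $\Delta_{SAH}$ within a factor $2\log N+1$.*

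**Remark 1.** If $m$ is not fixed, then $\Delta_{SAD}$ cannot be approximated within any factor unless P = NP. Ding et al. (2008) show that it is coNP-complete to decide whether $A^Tv\ge\mathbf 1$, $v\ge0$ is totally dual integral for a 0–1 matrix $A$. For $c=\mathbf 1$, this property says that $\Gamma$ vanishes on $\mathbb Z_+^m$. If $y$ is a basic optimal solution of the relaxation at $\beta$, then $\beta'=\beta-\bar A\lfloor y\rfloor$ satisfies $\Gamma(\beta)\le\Gamma(\beta')$ and $\beta'\le m\mathbf 1$. The property is therefore equivalent to $\Delta_{SAD}=0$ for $b=m\mathbf 1$.

## 4 Single-Row Models from Lattices

### 4.1 Residue Systems

**Definition.** *A residue system is a pair $(M,G)$, where $M=2^\nu$ for an integer $\nu\ge1$, and $1\in G\subseteq\{1,\dots,M-1\}$.*

1. *It is $R$-covering if every integer is congruent modulo $M$ to a sum of at most $R$ elements of $G$, with repetitions allowed.*
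2. *It is $L$-biased if there is $\theta\in M^{-1}\mathbb Z\setminus\mathbb Z$ such that $\|\theta g\|_{\mathbb Z}\le1/(2L)$ for all $g\in G$.*

The first step of the construction passes from a lattice to a cyclic group. It combines known ideas: transference, and the approximation of lattices by lattices with cyclic quotient (Paz and Schnorr 1987). The point of the following version is that the bounds on the output depend only on $t$, and not on $L$ or on the length of the input.

**Proposition 3.** *There is a polynomial-time algorithm that takes a basis of a full-rank lattice $\Lambda\subset\mathbb Q^t$, $t\ge4$, and an integer $L$ with $2\le L\le2^t$. It either decides whether $\lambda_1(\Lambda)\le1$, or returns a residue system with $\nu\le t^3$ and $|G|\le2t^3$ such that:*

*(I) If $\lambda_1(\Lambda)>4tL$, then $(M,G)$ is $3t^4$-covering.*

*(II) If $\lambda_1(\Lambda)\le1$, then $(M,G)$ is $L$-biased.*

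### 4.2 Repeating a Residue System at Many Scales

By the asymptotic theory of Gomory (1965), a group problem governs the gap of a single-row model at large right-hand sides. This is not enough for our purpose, because the box also contains right-hand sides that are too small to hold a covering combination. Their gap must be small as well.

We resolve this by repeating the residue system at $L$ scales and adding a costly way to bypass any one scale. In the covering case, the bypass is needed only at the top scale of each right-hand side. In the biased case, a comparable cost is incurred at a constant fraction of the scales.

Fix a residue system $(M,G)$ and integers $R\ge1$ and $L\ge2$. Consider three kinds of *coins*, each in unlimited supply:

- *cheap coins* of value $gM^l$ and cost $1$, for $g\in G$ and $0\le l<L$;
- *expensive coins* of value $2^i$ and cost $L$, for $0\le i<\nu L$;
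- a *top coin* of value $M^L$ and cost $0$.

For $P\in\mathbb Z_+$, let $D(P)$ be the least cost of a collection of coins of total value exactly $P$. Define the *test amounts* $P_i=2^i(1+M+\dots+M^{L-1})$ for $0\le i<\nu$. Each is less than $M^L$.

**Proposition 4.**

*(I) If $(M,G)$ is $R$-covering, then $D(P)\le L(2R+\nu)$ for all $P\in\{0,\dots,M^L\}$.*

*(II) If $(M,G)$ is $L$-biased, then the average of $D$ over $\{0,\dots,M^L-1\}$ is at least $L^2/4$, and $D(P_i)\ge L^2/4$ for some $i$.*

### 4.3 The Model

Fix $\varepsilon\in(0,1)$, and let
$$Z=\lceil1/\varepsilon\rceil L(2R+\nu),\qquad T=\frac{L^2}{8Z}=\frac{L}{8\lceil1/\varepsilon\rceil(2R+\nu)}.$$
Form a single-row model with one column for each coin $j$:
$$a_{1j}=Z\cdot\operatorname{value}(j)+\operatorname{cost}(j),\qquad c_j=\operatorname{value}(j),\qquad b=ZM^L.\tag{1}$$

**Theorem 3.** *Model (1) satisfies **A1**, has $n=L(|G|+\nu)+1$ columns, and has $z_{LP}(\beta)=\beta/Z$. Moreover:*

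*(I) If $(M,G)$ is $R$-covering, then $\Gamma(\beta)<1+\varepsilon$ for all $\beta\in\mathcal B(0,b)$.*

*(II) If $(M,G)$ is $L$-biased, then $\mathbb E[\Gamma]\ge T$, and $\Gamma(ZP_i)\ge T$ for some $i$.*

With $R$, $\nu$, and $|G|$ bounded independently of $L$, the three quantities $T$, $n$, and $\log N$ all grow linearly in $L$. This is why the lower bounds nearly meet the upper bounds of Section 3.

## 5 Lower Bounds for Absolute Gap Problems

### 5.1 Supremum of the Absolute Gap Function

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Suppose that GapSVP with factor $t^{\lceil8/\varepsilon\rceil+2}$ has no deterministic polynomial-time algorithm, as is the case under **A2**. Then no deterministic polynomial-time algorithm performs any of the following tasks for single-row models satisfying **A1**.*

*(I) Distinguish models with $\Gamma<1+\varepsilon$ on all of $\mathcal B(0,b)$ from models with $\mathbb E[\Gamma]\ge2S^{1-\varepsilon}$.*

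*(II) Approximate $\Delta_{SAD}$, or $\Delta_{SAH}$, within a factor $S^{1-\varepsilon}$.*

*(III) Given $\beta\in\widehat{\mathcal B}(0,b)$ and the promise that $\Gamma<1+\varepsilon$ on all of $\mathcal B(0,b)$, find $x\in\mathbb Z^n_+$ with $Ax\le\beta$ and $c^Tx\ge z_{IP}(\beta)-S^{1-\varepsilon}$.*

Because $S\ge\log N$, it follows under **A2** that $\log N$ cannot be replaced by $(\log N)^{1-\varepsilon}$ in Theorem 1 or in Theorem 2. In (III), the optimal value at every right-hand side in the box is known to be $\lfloor z_{LP}\rfloor$ or $\lfloor z_{LP}\rfloor-1$. The difficulty lies in finding a solution that comes close to this value.

A stronger lattice assumption narrows the remaining range to a power of $\log\log N$.

**Theorem 5.** *Suppose that a polynomial-time algorithm approximates $\Delta_{SAD}$ within a factor $\log N/(\log\log N)^{22}$ for all single-row models that satisfy **A1** and have sufficiently large $N$. Then GapSVP with factor $2^{O(t^{1/3})}$ can be solved in time $2^{O(t^{1/3})}$ plus a polynomial in the input length.*

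For comparison, the running-time bound for block reduction (Schnorr 1987) at this factor is $2^{t^{2/3+o(1)}}$.

### 5.2 Expectation of the Absolute Gap Function

Small right-hand sides carry little weight in the expectation, so here a single scale suffices. The size of the model then no longer grows with $L$.

**Theorem 6.** *Under **A2**, for every constant $C$, no deterministic polynomial-time algorithm approximates $\mathbb E[\Gamma]$ within a factor $S^C$ for single-row models satisfying **A1**. This holds even for models of encoding length $O(S^2)$.*

Thus, under **A2**, Theorem 2 has no analog for the expectation.

**Remark 2.** The reductions are deterministic. Theorems 4 and 6 therefore extend to bounded-error randomized algorithms if the hardness of GapSVP is assumed for such algorithms.

## 6 Conclusion

For nonnegative data and a fixed number of rows, the best polynomial-time approximation factor for the supremum of the absolute gap function is $(\log N)^{1-o(1)}$ under **A2**. The same factor separates the solutions that a small gap function guarantees from those that can be found efficiently. Under **A2**, a model can therefore be almost perfect at every right-hand side in the box and still be hard to solve approximately.

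Several questions remain. Our hard models have exponentially large coefficients, as single-row models must, since dynamic programming takes time polynomial in $N$ and the input length. We do not know whether Theorem 1 is nearly optimal for many rows and small coefficients. For $b=\mathbf 1$, it gives a loss of $m\Delta_{SAD}$. We also have not treated the relative gap function or mixed-integer models.

## A Section 3 Results

**Proof of Lemma 1:** We omit the argument $\beta$ of $p_j$ and $k_j$. Suppose that $y\ge0$, $\bar Ay=\beta$, and $c^Ty\ge z_{IP}(\beta)$. For $0\le k\le y_j$, the vector $y-ke_j$ is feasible for the relaxation at $\beta-ka^j$. Hence
$$\ell_j(\beta,k)\le z_{LP}(\beta)-c^Ty\le\Gamma(\beta)\quad\text{for }0\le k\le y_j.\tag{2}$$

Let $x$ be an optimal integer solution at $\beta$, including slacks. Its support lies in $J(\beta)$. If some $j$ in the support has $p_j\ge1$, then $k_j=1\le x_j$, and (2) with $y=x$ proves the claim.

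Otherwise, let $y$ be a basic optimal solution of the relaxation restricted to the support of $x$. Then $c^Ty\ge z_{IP}(\beta)$. Let $m'$ be the number of positive entries of $\beta$. The columns in $J(\beta)$ vanish in the other rows, so $y$ has at most $m'$ positive entries. Dividing each of the $m'$ rows by $\beta_i$ and adding gives $\sum_jp_jy_j=m'$. Thus $p_jy_j\ge1$ for some $j$ in the support of $x$.

For this $j$ and $1\le k\le k_j$, we have $k\le1/p_j\le y_j$. The function $\ell_j(\beta,\cdot)$ is convex and vanishes at $0$. Together with (2), this gives
$$\ell_j(\beta,k)\le\frac{k}{y_j}\,\ell_j(\beta,y_j)\le kp_j\,\Gamma(\beta).$$
Since $kp_j\le1$, the claim follows. $\square$

**Proof of Lemma 2:** Let $u=ka_{ij}$. If $u=0$, row $i$ contributes nothing to either side. Otherwise $1\le u\le\beta_i$, and
$$\log\frac{\beta_i+1}{\beta_i+1-u}=\log\Big(1+\frac{u}{\beta_i+1-u}\Big)\ge\log\Big(1+\frac u{\beta_i}\Big)\ge\frac u{\beta_i},$$
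because $\log(1+x)\ge x$ on $[0,1]$. Summing over the rows proves the claim. $\square$

**Proof of Theorem 1:** Start with $x=0$ and the residual $\beta'=\beta$. While $\beta'\ne0$, choose $j\in J(\beta')$ to minimize
$$\frac{\ell_j(\beta',k_j(\beta'))}{\min\{1,k_j(\beta')p_j(\beta')\}}.$$
With $k=k_j(\beta')$, increase $x_j$ by $k$ and replace $\beta'$ by $\beta''=\beta'-ka^j$.

By Lemma 2, each iteration decreases $\Psi$ by more than $1/2$. Hence there are at most $2\log N$ iterations, each of which solves at most $n+m+1$ linear programs. By Lemmas 1 and 2, the loss $\ell$ of an iteration satisfies
$$\ell\le\Gamma(\beta')\qquad\text{and}\qquad\ell\le\Delta_{SAD}\,\big(\Psi(\beta')-\Psi(\beta'')\big).\tag{3}$$
The losses telescope to $z_{LP}(\beta)-c^Tx$, so the second inequality gives the stated bound.

If $\Delta_{SAD}<1$, then $z_{IP}=\lfloor z_{LP}\rfloor$ on $\widehat{\mathcal B}(0,b)$, because $c$ is integral. The first inequality in (3) says that $z_{LP}(\beta'')+kc_j\ge z_{IP}(\beta')$. Rounding down gives $z_{IP}(\beta'')+kc_j\ge z_{IP}(\beta')$. Summing over the iterations gives $c^Tx\ge z_{IP}(\beta)$. $\square$

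**Proof of Theorem 2:** Define $\tilde p_j(\beta)$ like $p_j(\beta)$, with each positive $\beta_i$ rounded down to a power of two. Then $p_j\le\tilde p_j\le2p_j$. Let
$$\rho=\max_{\beta\in\widehat{\mathcal B}(0,b)\setminus\{0\}}\ \min_{j\in J(\beta)}\frac{\ell_j(\beta,1)}{\tilde p_j(\beta)}.$$

Lemma 1 with $k=1$ gives $\rho\le\Delta_{SAD}$. Conversely, let $j$ attain the minimum at $\beta$. Because $z_{IP}(\beta)\ge c_j+z_{IP}(\beta-a^j)$, Lemma 2 gives
$$\Gamma(\beta)-\Gamma(\beta-a^j)\le\ell_j(\beta,1)\le2\rho\,p_j(\beta)\le2\rho\,\big(\Psi(\beta)-\Psi(\beta-a^j)\big).$$
By induction, $\Gamma(\beta)\le2\rho\Psi(\beta)$. Hence $\rho\le\Delta_{SAD}\le2\rho\log N$.

We compute $\rho$ by the standard method of solving a fixed-dimensional integer program on each face of a hyperplane arrangement. For fixed $m$, the extreme points of $Q$ can be listed in polynomial time. Consider the hyperplanes

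- $\beta_i=\alpha$, where $\alpha$ is $0$, $b_i$, an entry of row $i$ of $\bar A$, or a power of two between $1$ and $b_i$;
- $(v-v')^T(\beta-a)=0$, where $v\ne v'$ are extreme points of $Q$, and $a$ is a column of $\bar A$ or a vector in $\{0,-1\}^m$.

Their arrangement has polynomially many relatively open faces, and these can be listed in polynomial time. The set $\mathcal B(0,b)\setminus\{0\}$ is a union of such faces. On the integral points of one face, $J(\beta)$ and the numbers $\tilde p_j(\beta)$ are constant. The functions $z_{LP}(\beta)$ and $z_{LP}(\beta-a^j)$, $j\in J(\beta)$, are affine there.

On each face, we therefore maximize a minimum of affine functions over the integral points. After clearing denominators, each strict inequality of the face can be tightened by one and made weak. The result is a mixed-integer program with $m$ integer variables and one continuous variable, which is solvable in polynomial time (Lenstra 1983). The largest of the optimal values is $\rho$.

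For the hyper-rectangle, let $r(\beta)_i=\min\{\beta_i+1,b_i\}$. As in Section 4.2 of Ajayi et al. (2022), the identity $z_{IP}(\beta)=z_{IP}(\lfloor\beta\rfloor)$ and the continuity and monotonicity of $z_{LP}$ give
$$\Delta_{SAH}=\max_{\beta\in\widehat{\mathcal B}(0,b)}\big(\Gamma(\beta)+z_{LP}(r(\beta))-z_{LP}(\beta)\big).$$
Let $\rho'$ be the maximum of $z_{LP}(r(\beta))-z_{LP}(\beta)$ over $\widehat{\mathcal B}(0,b)$. This function is affine on the integral points of each face, so $\rho'$ is computed in the same way. Finally,
$$\max\{\rho,\rho'\}\le\Delta_{SAH}\le2\rho\log N+\rho'\le(2\log N+1)\max\{\rho,\rho'\}.\qquad\square$$

## B Section 4 Results

**Proof of Proposition 3:** Compute the basis of Proposition 1. If the last nonzero coefficient of a lattice vector in this basis has index $j$, then the vector has length at least $\|w_j^*\|_2$. Thus, if all $\|w_j^*\|_2>1$, then $\lambda_1(\Lambda)>1$. If some $\|w_i\|_2\le1$, then $\lambda_1(\Lambda)\le1$. In these two cases we stop.

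Otherwise, let $d$ be the largest index with $\|w_d^*\|_2\le1$, and let $\Lambda'$ be generated by $w_1,\dots,w_d$. Every vector of $\Lambda$ of length at most $1$ lies in $\Lambda'$, and $1<\|w_i\|_2\le2^{t/2}$ for $i\le d$. Let $W$ be the $d\times t$ matrix with rows $w_i^T$, and let $u^1,\dots,u^t\in\mathbb Q^d$ be its columns. Set
$$\eta=\frac1{4L},\qquad q=2^{t^2},\qquad K=t^2+t,\qquad\kappa=tK,\qquad M=q^d.$$
For $1\le r\le t$ and $1\le k\le K$, define, componentwise,
$$h^{rk}=\lfloor q\eta2^{-k}u^r\rfloor\bmod q\ \in\{0,\dots,q-1\}^d.$$
For $h\in\mathbb Z^d$, let $\operatorname{enc}(h)=\sum_{i=1}^dh_iq^{i-1}$. Let $G$ consist of the nonzero numbers among the $\operatorname{enc}(h^{rk})$, together with $q^{i-1}$ and $M-q^{i-1}$ for $1\le i\le d$. Then $1\in G$, $\nu=t^2d\le t^3$, and $|G|\le\kappa+2t\le2t^3$. The construction takes polynomial time.

*Proof of (I).* We have $\lambda_1(\Lambda')\ge\lambda_1(\Lambda)>t/\eta$. The map $y\mapsto Wy$ takes the span of $\Lambda'$ onto $\mathbb R^d$ and takes the dual of $\Lambda'$ onto $\mathbb Z^d$. By Proposition 2, every vector of $\mathbb R^d$ is therefore congruent modulo $\mathbb Z^d$ to $Wy$ for some $y$ with $\|y\|_2<\eta/2$. After a translation by $(\eta/2)\mathbf 1$, the same statement holds with $y\in(0,\eta)^t$.

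Every residue modulo $M$ equals $\operatorname{enc}(\pi)$ for some $\pi\in\{0,\dots,q-1\}^d$. Choose $y\in(0,\eta)^t$ with $Wy\equiv\pi/q$ modulo $\mathbb Z^d$. Truncating each $y_r/\eta$ to $K$ binary digits gives a set $X$ of pairs $(r,k)$ with
$$\Big\|Wy-\sum_{(r,k)\in X}\eta2^{-k}u^r\Big\|_\infty\le t\,2^{t/2}2^{-K}\le\frac1q .$$
Multiply by $q$, round down each of the at most $\kappa$ summands, and reduce each of them modulo $q$. This yields $\delta,\omega\in\mathbb Z^d$ with
$$\sum_{(r,k)\in X}h^{rk}=\pi-\delta+q\omega,\qquad\|\delta\|_\infty\le\kappa+1 .$$
This identity gives $q\|\omega\|_\infty\le\kappa q+\kappa+1$. Since $\kappa+1\le q$, we obtain $\|\omega\|_\infty\le\kappa+1$. Applying $\operatorname{enc}$,
$$\operatorname{enc}(\pi)\equiv\sum_{(r,k)\in X}\operatorname{enc}(h^{rk})+\sum_{i=1}^d\delta_iq^{i-1}-\sum_{i=1}^{d-1}\omega_iq^i\pmod M .$$
The right-hand side is congruent to a sum of at most $\kappa+2t(\kappa+1)$ elements of $G$. For $t\ge4$, this number is at most $3t^4$.

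*Proof of (II).* Let $w=\sum_{i\le d}s_iw_i$ be a nonzero lattice vector with $\|w\|_2\le1$. Its coordinates are the numbers $s^Tu^r$, so $|s^Tu^r|\le1$ for all $r$. By Cramer's rule, Hadamard's inequality, and Proposition 1,
$$|s_i|\le\frac{\|w\|_2}{\|w_i\|_2}\prod_{j\le d}\frac{\|w_j\|_2}{\|w_j^*\|_2}\le2^{t^2/4}.$$
Because $L\le2^t$ and $t\ge4$, it follows that $2\|s\|_1/q\le\eta$.

Let $\theta=\sum_is_iq^{-i}\in M^{-1}\mathbb Z$. Then $|\theta|<1$. Also $\theta\ne0$, because the last nonzero $s_i$ is not divisible by $q$. Hence $\theta\notin\mathbb Z$.

For $h\in\{0,\dots,q-1\}^d$, expand
$$\theta\operatorname{enc}(h)=\sum_{i,i'}s_ih_{i'}q^{i'-1-i}.$$
The terms with $i'>i$ are integers, and those with $i'=i$ add up to $s^Th/q$. Since $\sum_{i'<i}h_{i'}q^{i'-1}<q^{i-1}$, the remaining terms add up to at most $\|s\|_1/q$ in absolute value. Thus
$$\|\theta\operatorname{enc}(h)\|_{\mathbb Z}\le\|s^Th/q\|_{\mathbb Z}+\|s\|_1/q .\tag{4}$$

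Modulo $\mathbb Z^d$, the vector $h^{rk}/q$ differs from $\eta2^{-k}u^r$ by less than $1/q$ in each coordinate. So for $h=h^{rk}$, the right-hand side of (4) is at most $\eta+2\|s\|_1/q\le1/(2L)$. For $h=e_i$, it is at most $2\|s\|_1/q\le1/(2L)$. This covers $q^{i-1}$, and also $M-q^{i-1}$ because $\theta M\in\mathbb Z$. $\square$

**Lemma 3.** *Let $H$ be a power of two, and let $\alpha\in H^{-1}\mathbb Z\setminus\mathbb Z$. The average of $\|\alpha P\|_{\mathbb Z}$ over $P\in\{0,\dots,H-1\}$ is $1/4$.*

**Proof:** The values $\alpha P$ are uniformly distributed on a subgroup of $\mathbb R/\mathbb Z$ of even order. This subgroup is invariant under translation by $1/2$, and $\|x\|_{\mathbb Z}+\|x+1/2\|_{\mathbb Z}=1/2$ for all $x$. $\square$

**Proof of Proposition 4:**

*Proof of (I).* The top coin gives $D(M^L)=0$, so let $P<M^L$. We pay $P$ in rounds $l=0,1,\dots$. At the start of round $l$, the unpaid amount $P'$ will be a nonnegative multiple of $M^l$.

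Suppose that $P'\ge RM^{l+1}$. Then $l+1<L$. Choose at most $R$ elements of $G$ whose sum is congruent to $P'/M^l$ modulo $M$, and pay with the corresponding cheap coins of scale $M^l$. Their total value is less than $RM^{l+1}$. The unpaid amount is now a nonnegative multiple of $M^{l+1}$, and we go to the next round.

Suppose instead that $P'<RM^{l+1}$. Then $P'/M^l<RM\le2^{R+\nu}$, so $P'$ has at most $R+\nu$ ones in its binary expansion. Pay it with that many expensive coins and stop.

There are fewer than $L$ rounds of the first kind. The total cost is at most $LR+L(R+\nu)$.

*Proof of (II).* Let $\theta$ witness the bias. Since $1\in G$, we may subtract an integer from $\theta$ and assume that $|\theta|\le1/(2L)\le1/4$. Define the subadditive function
$$f(P)=\sum_{l=0}^{L-1}\big\|\theta P/M^l\big\|_{\mathbb Z}.$$

Consider $P=gM^{l}$, where $g$ is any integer with $1\le g<M$, and $0\le l<L$. The terms of $f(P)$ with index below $l$ vanish, because $\theta M\in\mathbb Z$. The terms with index above $l$ add up to at most $|\theta|g/(M-1)\le|\theta|$. Therefore
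$$f(gM^l)\le\|\theta g\|_{\mathbb Z}+|\theta|.$$
For a cheap coin, this bound is at most $1/L$. The value of an expensive coin also has the form $gM^l$, and then the bound is at most $1$. Finally, $f(M^L)=0$. Thus $Lf(\operatorname{value}(j))\le\operatorname{cost}(j)$ for every coin $j$. By subadditivity,
$$D(P)\ge Lf(P)\quad\text{for all }P\in\mathbb Z_+.\tag{5}$$

For $0\le l<L$, we have $\theta/M^l\in M^{-L}\mathbb Z\setminus\mathbb Z$. By Lemma 3, the average of $f$ over $\{0,\dots,M^L-1\}$ is $L/4$. With (5), this proves the first claim.

The denominator of $\theta$ in lowest terms is $2^{i+1}$ for some $0\le i<\nu$. For this $i$, we have $\theta2^i\equiv1/2$ modulo $1$. Hence, for each $0\le l<L$,
$$\frac{\theta P_i}{M^l}\equiv\frac12+\theta2^i\sum_{k=1}^{l}M^{-k}\pmod1 .$$
The last term has absolute value at most $|\theta|2^i/(M-1)\le1/4$. Thus $f(P_i)\ge L/4$, and (5) proves the second claim. $\square$

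**Proof of Theorem 3:** The data are positive integers, and the number of columns is the number of coins listed in Section 4.2. Every column has $c_j/a_{1j}\le1/Z$, with equality for the top coin, so $z_{LP}(\beta)=\beta/Z$. By (1),
$$z_{IP}(\beta)=\max\{P\in\mathbb Z_+\mid ZP+D(P)\le\beta\}.\tag{6}$$

*Proof of (I).* By Proposition 4(I), $D(P)\le\varepsilon Z$ for $0\le P\le M^L$. If $\beta<\varepsilon Z$, then $\Gamma(\beta)\le\beta/Z<\varepsilon$. If $\varepsilon Z\le\beta\le b$, then $P=\lfloor\beta/Z-\varepsilon\rfloor$ is feasible in (6), so $\Gamma(\beta)\le\beta/Z-P<1+\varepsilon$.

*Proof of (II).* Let $P=z_{IP}(\beta)$ and $\bar P=\lfloor\beta/Z\rfloor\ge P$. By (6), $D(P)\le\beta-ZP=Z\Gamma(\beta)$. Also $\bar P-P\le\Gamma(\beta)$. There is a coin of value $1$ and cost $1$, so
$$D(\lfloor\beta/Z\rfloor)\le D(P)+\bar P-P\le(Z+1)\,\Gamma(\beta).$$
By Proposition 4(II), some $i$ satisfies $\Gamma(ZP_i)\ge L^2/(4(Z+1))\ge T$.

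As $\beta$ ranges over $\{0,\dots,b-1\}$, the number $\lfloor\beta/Z\rfloor$ is uniform on $\{0,\dots,M^L-1\}$. Since $b\ge Z\ge3$,
$$\mathbb E[\Gamma]\ge\frac b{b+1}\cdot\frac{L^2}{4(Z+1)}\ge\frac{ZL^2}{4(Z+1)^2}\ge\frac{L^2}{8Z}=T.\qquad\square$$

## C Section 5 Results

GapSVP is solvable in polynomial time in bounded dimension, so in the following proofs we assume that $t$ is sufficiently large. We also assume that the algorithm of Proposition 3 returns a residue system, since otherwise it has decided the instance. Call $\Lambda$ *long* if $\lambda_1(\Lambda)>4tL$, and *short* if $\lambda_1(\Lambda)\le1$.

For Theorems 4 and 5, we form model (1) from this residue system with $R=3t^4$. This takes time polynomial in $t$ and $L$. With constants that depend only on $\varepsilon$,
$$L\le\log N\le S=O(Lt^3),\qquad T=\Omega(L/t^4).\tag{7}$$
By Proposition 3, conclusion (I) of Theorem 3 holds if $\Lambda$ is long, and conclusion (II) holds if $\Lambda$ is short.

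**Proof of Theorem 4:** Let $L=t^{\lceil8/\varepsilon\rceil}$. Then $L\le2^t$ and $4tL\le t^{\lceil8/\varepsilon\rceil+2}$, and the model is constructed in polynomial time. By (7),
$$T/S^{1-\varepsilon}=\Omega(L^\varepsilon/t^7)=\Omega(t).$$
We may therefore assume that $T>3S^{1-\varepsilon}$. It suffices to show that an algorithm for any of the three tasks distinguishes long lattices from short ones.

For (I), this is immediate from Theorem 3.

For (II), both suprema are at most $1+\varepsilon<2$ if $\Lambda$ is long, and at least $T$ if $\Lambda$ is short. The returned estimate is below $2$ in the first case and above $3$ in the second.

For (III), run the algorithm on each of the $\nu\le t^3$ right-hand sides $ZP_i$, and stop any run that exceeds its polynomial time bound. Declare $\Lambda$ long if and only if every run returns a feasible $x$ with $z_{LP}(ZP_i)-c^Tx<T$. If $\Lambda$ is long, the promise holds. Every run then returns a feasible $x$ for which this difference is less than $1+\varepsilon+S^{1-\varepsilon}<T$. If $\Lambda$ is short, then $\Gamma(ZP_i)\ge T$ for some $i$, and no feasible $x$ passes the test for that $i$. $\square$

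**Proof of Theorem 5:** Let $\varepsilon=1/2$ and $L=2^{\lceil t^{1/3}\rceil}$, so that $4tL=2^{O(t^{1/3})}$. By (7), $\log\log N\ge t^{1/3}$, and hence
$$\frac{\log N}{(\log\log N)^{22}}=O\big(Lt^{3-22/3}\big)=o(T).$$
As in the proof of Theorem 4(II), the estimate distinguishes long lattices from short ones. Computing the residue system takes polynomial time. Constructing the model and running the algorithm on it take time polynomial in $t$ and $L$, which is $2^{O(t^{1/3})}$. $\square$

**Proof of Theorem 6:** We may assume that $C$ is a positive integer. Apply Proposition 3 with $L=t^{3C+5}$, and let $R=3t^4$. Form a single-row model with a column of weight $g$ and profit $g-1$ for each $g\in G$, a column of weight and profit $M$, and $b=M^2-1$. Then $z_{LP}(\beta)=\beta$ and $S=O(t^3)$, and the encoding length is $O(S^2)$. For any feasible $x$, the difference $\beta-c^Tx$ equals the unused capacity plus the number of columns taken from $G$, counted with multiplicity.

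Suppose that $\Lambda$ is long. For integral $\beta\ge RM$, take at most $R$ elements of $G$ whose sum is congruent to $\beta$ modulo $M$, and fill the remaining capacity with the column of weight $M$. This shows that $\Gamma(\beta)\le R$. For each of the at most $RM$ smaller right-hand sides, that column alone gives $\Gamma(\beta)<M$. Hence
$$\mathbb E[\Gamma]\le R+\frac{RM\cdot M}{M^2}=2R.$$

Suppose that $\Lambda$ is short, and let $\theta$ witness the bias. Count each unit of unused capacity in an optimal solution as a copy of $1\in G$. Then every integral $\beta$ is congruent modulo $M$ to a sum of $\Gamma(\beta)$ elements of $G$. Thus $\|\theta\beta\|_{\mathbb Z}\le\Gamma(\beta)/(2L)$, and Lemma 3 gives $\mathbb E[\Gamma]\ge L/2$.

The ratio of the two bounds is $L/(4R)=t^{3C+1}/12$, which exceeds $S^C$ for large $t$. An approximation within a factor $S^C$ would therefore solve GapSVP with factor $t^{3C+7}$ in polynomial time, contrary to **A2**. $\square$
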